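# Learning Mixtures of Gaussians That Are a Constant Number of Radii Apart

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A mixture of Gaussians describes data that come from several sources, each with its own center, covariance and share of the sample. The labels are hidden, and the task is to recover the centers.

Dasgupta (1999) gave the first efficient algorithm with a guarantee in high dimension. His theorem concerns $k$ Gaussians in $\mathbb R^n$ with weights $\Omega(1/k)$ and a common unknown covariance of limited eccentricity. If $\sigma_{max}^2$ is its largest eigenvalue and the centers are more than $\frac12\sigma_{max}\sqrt n$ apart, they are found to within $\epsilon\sigma_{max}\sqrt n$, with confidence $1-\delta$, from $k^{O(\log^2 1/\epsilon\delta)}$ points. He asked whether arbitrary covariances could be allowed, and whether $(k/\epsilon)^{O(1)}$ points would suffice.

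Later work settles such questions when nearly every point can be assigned to its source.

- Arora and Kannan (2005) and Achlioptas and McSherry (2005) treat differing covariances.
- Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018) reach separation $k^{\gamma}\sigma_{max}$ in polynomial time, for any fixed $\gamma>0$. Their methods reach $O(\sigma_{max}\sqrt{\log k})$ in quasi-polynomial time.
- For identity covariance, Liu and Li (2022) and Diakonikolas and Kane (2024) achieve polynomial time near separation $\sqrt{\log k}$.

In all these results the required number of standard deviations grows with $k$.

Less is known about Gaussians that really overlap. The general algorithm of Moitra and Valiant (2010) takes time exponential in $k$. The density estimators of Do and Dao (2026) and Chen and Kalavasis (2026) need no separation, but do not return the centers. The work closest to ours is that of Regev and Vijayaraghavan (2017). They learn *spherical* Gaussians separated by a large multiple of $\sigma\sqrt n$, in polynomial time for *fixed* $n$, and need more separation when weights or variances are very unequal. The Fourier methods of Chakraborty and Narayanan (2020) and Qiao et al. (2022) let $n$ grow slowly with $k$, and the latter go below separation $\sigma\sqrt n$. Both assume a known spherical covariance.

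This paper shows that *arbitrary* Gaussians can be learned in polynomial time, in every dimension, once each pair is a sufficiently large constant number of radii apart. The radius is the square root of the trace of the covariance, and the constant is absolute. If the Gaussians share an unknown covariance, then *every* positive constant suffices. The sample size is independent of $n$ and the time is linear in $n$. To our knowledge these are the first polynomial-time guarantees for unknown non-spherical covariances whose only geometric hypothesis is a separation that does not grow with $k$.

The algorithm has three phases. It projects the data to logarithmic dimension. There it alternates between subtracting the estimated tails of the Gaussians and refitting what remains. Finally it assembles the original centers from several such projections.

## 2 Overview

### 2.1 Background

The *radius* of $N(\mu,\Sigma)$ is $r=\sqrt{\operatorname{tr}\Sigma}$, the root mean square distance of a point from the center. We assume all radii are positive. Covariances may be singular.

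**Definition** A mixture with centers $\mu_j$ and radii $r_j$ is *$c$-separated* if $\|\mu_i-\mu_j\|\ge c\max(r_i,r_j)$ for all $i\ne j$.

Since $r\le\sigma_{max}\sqrt n$, this asks less than Dasgupta's definition, and sometimes much less. If the eigenvalues decay like $1/i^2$, as those of Brownian motion do, it asks for a constant number of standard deviations, whatever $k$ and $n$ may be.

### 2.2 The problem of overlap

At constant separation, a constant fraction of each Gaussian can stray into the neighbourhoods of the others. Clustering and averaging then leaves a bias which more data will not remove. A Gaussian of weight $1/k$ may also be buried in the tail of a heavier one, and several tails may cross to form a false mode. Unequal radii add a further difficulty, because a crowd of narrow Gaussians can pass for one wide Gaussian.

Our remedy is to measure the *total* error of all the estimates, in $L_1$. An error in one Gaussian causes a much smaller error in its tail. That may still ruin the estimate of a light neighbour, but the damage summed over all neighbours is small.

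### 2.3 The algorithm

The user supplies an accuracy $\epsilon$, a confidence $\delta$ and a lower bound $w$ on the mixing weights, all in $(0,\frac12]$. The number $k\le 1/w$ need not be known.

1. Draw a pilot sample and find an orthonormal basis of its span. Pick a random projection $G$.
2. For each basis vector $v$, map fresh data to $(Gx,v\cdot x)$ and add a little noise. Starting from an empty list of Gaussians, repeat:
   - Subtract the tails of the listed Gaussians from the data distribution.
   - Choose disjoint balls, called windows, each of which appears to hold one Gaussian.
   - Fit a Gaussian in each window. These form the new list.
3. Match the lists by their $G$ coordinates, and read off each center's coordinate along each $v$.

When the covariance is shared, step 2 is preceded by *sharpening*. We estimate the covariance from extreme quantiles, and use it to simulate a mixture with the same centers and much smaller radii.

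Several ingredients are borrowed. Projection to logarithmic dimension is Dasgupta's, and assembling parameters from related projections goes back to Kalai, Moitra and Valiant (2010). Regev and Vijayaraghavan correct for overlap by solving a diagonally dominant system, starting from good estimates of all the centers. Our iteration needs no starting estimates, and is patterned on $\ell_1$ sparse recovery (Berinde, Indyk and Ružić, 2008). Lemma 4 uses recursive preconditioning, as in Kamath et al. (2019). Reading a noise variance from the tails is in the spirit of Matias (2002). Sharpening is a form of the simulation-extrapolation of Cook and Stefanski (1994).

### 2.4 The main results

Write $Q=1/(w\epsilon\delta)$. An algorithm *learns the centers at cost $M$* if, with probability at least $1-\delta$, it uses at most $M$ data points and $O(nM)$ operations, and returns exactly $k$ points which can be numbered so that
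$$\|\widehat\mu_j-\mu_j\|\le\epsilon r_j\qquad\text{for all }j.$$
Real arithmetic, elementary functions, and uniform or normal random draws have unit cost.

**Theorem 1** There is an absolute constant $c_0$ such that the centers of any $c_0$-separated mixture in $\mathbb R^n$, with arbitrary unknown covariances and weights at least $w$, can be learned at cost $(Q\log 2\kappa)^{O(1)}$. Here $\kappa=\max_j r_j/\min_j r_j$, and it need not be known.

**Theorem 2** For any given $c\in(0,1]$, the centers of any $c$-separated mixture in $\mathbb R^n$, with a common unknown covariance and weights at least $w$, can be learned at cost $Q^{O(c^{-2}\log^2(2/c))}$.

At $c=\frac12$ and $w=\Omega(1/k)$, Theorem 2 gives Dasgupta's guarantee from $(k/\epsilon\delta)^{O(1)}$ points. It has no condition on eccentricity, and it replaces $\sigma_{max}\sqrt n$ by the smaller radius in both the separation and the error. Section 4.4 shows that the exponent $c^{-2}$ is optimal up to logarithmic factors. Theorem 1 answers his question about differing covariances, at separation $c_0$.

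The gain over later work lies where the effective rank $r^2/\sigma_{max}^2$ is at most of order $\log k$, the ambient dimension being arbitrary. When the effective rank is much larger, Gaussians a radius apart barely overlap, and the clustering methods above can need less separation than we do.

## 3 General Gaussians

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $g_j,\ w_j,\ r_j$ | The $j$th Gaussian, its weight and its radius |
| $f_j,\ f$ | $w_jg_j$, and the mixture $\sum_j f_j$ |
| $d$ | Reduced dimension |
| $\Lambda$ | Known bound with $I\preceq\Sigma_j\preceq\Lambda I$ in the reduced space |
| $B(z;\rho)$ | Closed ball of radius $\rho$ about $z$ |
| $\lVert\nu\rVert_1$ | Total variation norm of a signed measure |
| $A$ | A large absolute constant, fixed in Lemma 7 |

A *weighted Gaussian* is a measure $ag$ with $a\ge0$ and $g$ a nonsingular Gaussian. For $g=N(\mu,\Sigma)$ and $g'=N(\mu',\Sigma')$, put
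$$D(g,g')=\|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F .$$
We use four published facts. Their constants do not depend on the dimension.

**Fact A** (Arbas, Ashtiani and Liaw, 2023, Theorem 1.8) $\|g-g'\|_1=\Theta(\min\{1,D(g,g')\})$.

**Fact B** (Borell, 1974) If a log-concave distribution gives mass $p\ge\frac12$ to $B(z;\rho)$, then for $t\ge1$ it gives mass at most $p\left(\frac{1-p}{p}\right)^{(t+1)/2}$ to the complement of $B(z;t\rho)$.

**Fact C** (Carbery and Wright, 2001) A nonzero polynomial $q$ of degree at most two in a Gaussian vector satisfies $(\mathbf Eq^2)^{1/2}=O(\mathbf E|q|)$ and $\mathbf P(|q|\le t^2\,\mathbf E|q|)=O(t)$.

**Fact D** (Diakonikolas et al., 2019, Theorem 1.2) For every constant $\alpha_1>0$ there is a constant $\alpha_2>0$ with the following property. Given draws from a distribution within $\alpha_2$ of a Gaussian on $\mathbb R^d$ in $L_1$, that Gaussian can be found to within $\alpha_1$ in $L_1$, with probability $1-\delta$, in time polynomial in $d$ and $\log(1/\delta)$.

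We also need a Gaussian integral. If $g=N(0,I)$, $g'=N(\mu,I+\Delta)$ and $D=D(g,g')\le\frac12$, then
$$\int\frac{g'^2}{g}=\frac{\exp(\mu^T(I-\Delta)^{-1}\mu)}{\sqrt{\det(I-\Delta^2)}}=1+\|\mu\|^2+\tfrac12\|\Delta\|_F^2+\mu^T\Delta\mu+O(D^4).\tag{1}$$

Subtracting tails produces signed measures, which we sample in the following sense.

**Definition** A signed measure $\nu$ is *$\Gamma$-accessible* if we can draw independent pairs $(Y,X)$ with $|Y|\le\Gamma$ and $\mathbf E\,Y\phi(X)=\int\phi\,d\nu$ for all bounded $\phi$.

Accessibility survives affine maps and multiplication by a computable function with values in $[0,1]$. For sums and differences the bounds $\Gamma$ add. By Hoeffding's inequality, the measure of a set can be estimated to within $\zeta$ from $O(\Gamma^2\zeta^{-2}\log\frac1\delta)$ draws.

Every randomized step below uses fresh draws, and fails with probability at most $\delta'$ at a cost polynomial in $1/\delta'$. There are polynomially many such steps. We choose $\delta'$ accordingly, and argue on the event that all of them succeed.

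### 3.2 Reducing dimension

Let $G$ be a $(d-1)\times n$ matrix of independent $N(0,\frac1{d-1})$ entries. Draw a pilot sample of $\ell$ points, and let $V$ be its span.

**Lemma 1** For suitable $d=O(\log Q)$ and $\ell=O(Q^2)$, the following hold with probability at least $1-\delta/2$.

(a) For all $i,j$, we have $\|G(\mu_i-\mu_j)\|\ge\frac12\|\mu_i-\mu_j\|$ and $\frac14r_j^2\le\operatorname{tr}G\Sigma_jG^T\le2r_j^2$.

(b) Each $\mu_j$ is within $\epsilon r_j/2$ of $V$.

(c) The pilot sample yields numbers $r_-,r_+$ with $r_-\le r_j\le r_+$ for all $j$ and $r_+/r_-\le\kappa Q^{O(1)}$.

*Proof.* (a) Each squared distance or trace, divided by its expectation, is a convex combination of $\chi^2_{d-1}/(d-1)$ variables. By Jensen's inequality its moment-generating function is at most that of one such variable. So each bound fails with probability $e^{-\Omega(d)}$, and there are $O(k^2)$ bounds.

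(b) Except with probability $ke^{-w\ell/8}$, each Gaussian supplies at least $w\ell/2\ge2$ pilot points. Their average lies in $V$. By Markov's inequality it is further than $\epsilon r_j/2$ from $\mu_j$ with probability at most $8/(w\ell\epsilon^2)$.

(c) Let $H$ be a large multiple of $\ell^2/\delta$. Consider two pilot points $x,y$, with $x$ from $g_j$. Given $y$, the polynomial $\|x-y\|^2$ has mean at least $r_j^2$. By Fact C, $\|x-y\|<r_j/H$ has probability $O(1/H)$. If $y$ also comes from $g_j$, then $\|x-y\|>Hr_j$ has probability at most $2/H^2$. By a union bound, every pilot point from $g_j$ has its nearest neighbour at a distance in $[r_j/H,Hr_j]$. Take $r_-$ to be the smallest nearest-neighbour distance divided by $H$, and $r_+$ the largest multiplied by $H$. ▮

For a unit vector $v$, the *reduced mixture* is the law of
$$(Gx,\ v\cdot x)+N(0,r_-^2I_d/d),\qquad x\sim f.$$
Its centers are $(G\mu_j,v\cdot\mu_j)$ and its radii lie in $[r_j/2,2r_j]$. It is therefore $(c/4)$-separated if $f$ is $c$-separated. With $r_-/\sqrt d$ as the unit of length, its covariances lie between $I$ and $\Lambda I$, where $\Lambda=4d(r_+/r_-)^2$.

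Until Section 3.6 we work in $\mathbb R^d$, and $f,\mu_j,\Sigma_j,r_j$ refer to a mixture there.

### 3.3 Crude bounds on tails and balls

**Definition** For a Gaussian $g$ with center $\mu$ and radius $r$, let
$$t_g(x)=\min\left\{1,\ \max\left\{0,\ \frac{2\|x-\mu\|}{Ar}-1\right\}\right\}.$$
The *tail* of $h=ag$ is $h^\bullet=t_gh$, and its *core* is $h^\circ=h-h^\bullet$.

The core is supported in $B(\mu;Ar)$. By Markov's inequality the tail has mass at most $4a/A^2$. The next lemma shows that differences of tails are small in proportion as well.

**Lemma 2 (Tails contract)** For $A\ge20$, all weighted Gaussians satisfy $\|h^\bullet-h'^\bullet\|_1\le\theta\|h-h'\|_1$, where $\theta=O(1/A)$.

*Proof.* First take Gaussians $g,g'$ of unit mass, and put $D=D(g,g')$. If $D>\frac1{10}$, then $\|g-g'\|_1=\Omega(1)$ by Fact A, while the tails have total mass at most $8/A^2$.

Otherwise, use $\|\mu'-\mu\|\le Dr$ and $|r'^2-r^2|\le Dr^2$. The functions $t_g,t_{g'}$ both vanish on $B(\mu;Ar/4)$, both equal one outside $B(\mu;2Ar)$, and differ by $O(D)$ in between. The complement of the first ball has $g$-mass at most $16/A^2$. By Cauchy–Schwarz and (1),
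$$\|(t_g-t_{g'})g\|_1+\|t_{g'}(g-g')\|_1\le O\!\left(\frac D{A^2}\right)+\frac4A\left(\int\frac{g'^2}g-1\right)^{1/2}=O\!\left(\frac DA\right).$$
Fact A turns this into $O(1/A)\|g-g'\|_1$.

For $h=ag$ and $h'=a'g'$, we have $|a-a'|\le\|h-h'\|_1$, and hence $a\|g-g'\|_1\le2\|h-h'\|_1$. Now write $h^\bullet-h'^\bullet=a(g^\bullet-g'^\bullet)+(a-a')g'^\bullet$. ▮

To tell one wide Gaussian from a crowd of narrow ones, we use the fact that a Gaussian has no small isolated lumps.

**Lemma 3 (Small balls grow)** There is an absolute constant $K$ such that every nonsingular Gaussian $g$ of radius $r$ satisfies
$$g(B(z;\rho))\le\tfrac1{10}\,g(B(z;K\rho))\qquad\text{for all }z\text{ and all }0<\rho\le r/K .$$

*Proof.* Write $F(t)=g(B(z;t))$, and suppose that $F(9\rho)\le\frac54F(\rho)$ for some $\rho>0$. For $t\ge9\rho$ put $p(t)=F(\rho)/F(t)$, so that $p(9\rho)\ge\frac45$.

Whenever $p(t)\ge\frac23$, Fact B applies to $g$ conditioned on $B(z;t)$ and gives $F(9\rho)/F(t)\ge\frac{31}{32}$. Hence $p(t)\ge\frac45\cdot\frac{31}{32}>\frac34$. Being continuous, $p$ can never fall to $\frac23$, and so $F(\rho)\ge\frac23$. Fact B now gives $1-F(t\rho)\le2^{-t/2}$ for $t\ge1$. Therefore $r^2\le\mathbf E\|x-z\|^2\le K_0^2\rho^2$ for an absolute $K_0\ge1$.

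So $F(9\rho)>\frac54F(\rho)$ whenever $\rho<r/K_0$. Apply this eleven times, with $K=9^{11}K_0$, and note that $(5/4)^{11}>10$. ▮

### 3.4 Fitting one Gaussian

Our iteration needs a fit whose error is a *constant* multiple of the contamination. Even a logarithmic loss would destroy the contraction. We can afford such a fit because $2^{O(d)}$ is polynomial in $Q$. The first step recovers a covariance from its directional variances.

**Lemma 4** Let $I\preceq\Sigma\preceq\Lambda I$ and $\beta\le\frac1{100}$. Suppose that for any $v$ we can obtain $v^T\Sigma v$ to within a factor $1\pm\beta$. Then $2^{O(d)}\log2\Lambda$ such queries, and time polynomial in this number and $1/\beta$, yield a matrix $U$ with $\Sigma\preceq U\preceq(1+15\beta)\Sigma$.

*Proof.* Maintain $U\succeq\Sigma$, starting from $\Lambda I$. In coordinates where $U=I$, query a $\frac14$-net of the unit sphere of size $2^{O(d)}$. Each answer has error at most $\beta$.

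By linear programming, with slack $\beta$ for rounding, find a symmetric $Z$ whose quadratic form is within $2\beta$ of every answer. Then $|v^T(Z-\Sigma)v|\le3\beta$ on the net, so $\|Z-\Sigma\|\le6\beta$. The update $U'=Z+6\beta U$ satisfies $\Sigma\preceq U'\preceq\Sigma+12\beta U$, and this relation holds in any coordinates. After $t$ rounds,
$$U\preceq\frac{\Sigma}{1-12\beta}+(12\beta)^t\Lambda I .$$
For suitable $t=O(\log2\Lambda)$ the right side is at most $(1+15\beta)\Sigma$. ▮

Call a weighted Gaussian *admissible* for a ball $W$ if it is zero, or if its center is in $W$ and its covariance is between $I$ and $\Lambda I$. Our balls will have radius $O(\sqrt{d\Lambda})$.

**Lemma 5 (Robust fit)** There is an absolute constant $C_1\ge1$ and a procedure which, given a $\Gamma$-accessible $\nu$, such a ball $W$ and a tolerance $\zeta\in(0,1)$, returns a weighted Gaussian $\widehat h$ with
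$$\|\widehat h-h\|_1\le C_1(\|\nu-h\|_1+\zeta)$$
for any fixed admissible $h$. Its cost is polynomial in $2^d$, $\Gamma$, $1/\zeta$, $\log2\Lambda$ and $1/\delta'$.

*Proof.* Write $h=ag$ and $e=\|\nu-h\|_1+\zeta$. Let $\widehat a$ estimate $\nu(\mathbb R^d)$ to within $\zeta$, so that $|\widehat a-a|\le e$. If $\widehat a\le\zeta$, return zero, at an error of at most $2e$.

Otherwise we return $\widehat a\widehat g$ for some Gaussian $\widehat g$. If a step below breaks down or exceeds its time bound, $\widehat g$ is chosen arbitrarily. Put $\alpha=2e/\widehat a$ and $\tau=\zeta/\widehat a\le\alpha$; the second number is known. Replace $\nu$ by $\nu/\widehat a$, and $\Gamma$ by $\Gamma/\widehat a$, so that $\|\nu-g\|_1\le\alpha$. It suffices to achieve $\|\widehat g-g\|_1=O(\alpha)$. This is automatic unless $\alpha$ is below a small absolute constant $\alpha_0$, which we now assume.

*Step 1: rough shape.* In any direction, the distribution function of $g$ can be evaluated to within $2\alpha_0$ by measuring halfspaces under $\nu$. The standard deviation lies in $[1,\sqrt\Lambda]$ and the center lies in $W$. So $O(\log2d\Lambda)$ bisection steps locate the median and the quartiles to within $O(\alpha_0)$ standard deviations.

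The interquartile range answers the queries of Lemma 4 with $\beta=\frac1{100}$. Change coordinates so that $U=I$ and the estimated coordinate medians are zero. Now $g=N(\mu,\Sigma)$ with $\frac12I\preceq\Sigma\preceq I$ and $\|\mu\|\le\sqrt d$.

*Step 2: a smoothed density.* Let $\varphi$ be the density of $N(0,I)$, and let $\tilde g=g*\varphi$. Take a ball $\Omega$ about the origin, of radius $O(\sqrt{d+\log1/\tau})$, which holds all but $\tau^2$ of every Gaussian with center in $B(0;3\sqrt d)$ and covariance at most $4I$. Its volume is $(2^d/\tau)^{O(1)}$.

From $m$ draws of $\nu$, form
$$p(x)=1_\Omega(x)\,\frac1m\sum_{i=1}^mY_i\,\varphi(x-X_i).$$
Its expected $L_1$ distance from $1_\Omega(\nu*\varphi)$ is at most $\Gamma\operatorname{vol}(\Omega)/\sqrt m$. A polynomial $m$ therefore gives $\|p-\tilde g\|_1\le3\alpha$.

*Step 3: constant accuracy.* The normalized positive part of $p$ is within $O(\alpha)$ of $\tilde g$. Since $|p|\le\Gamma$, we can draw from it by rejection from the uniform distribution on $\Omega$. Facts D and A give a Gaussian $\psi$ with $D(\psi,\tilde g)\le D_0$. Here $D_0$ is any small constant we please, provided $\alpha_0$ is small enough.

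*Step 4: refinement.* Suppose $D=D(\psi,\tilde g)\le D_0$. Among polynomials $q$ of degree at most two with $\int q\psi=1$ and $\int q^2\psi\le4$, minimize $\|p-q\psi\|_1$ to within $O(\tau)$.

This is a convex problem in $O(d^2)$ variables, and it can be solved within our budget. The integral outside $\Omega$ is at most $2\tau$ by Cauchy–Schwarz. Inside $\Omega$, the integrand is bounded by $\Gamma+O(d)$ and is $O(d)$-Lipschitz in $q\in L_2(\psi)$, because $\psi$ has covariance at least $I$. Polynomially many uniform points of $\Omega$ thus estimate the objective for all $q$ at once, and the subgradient method minimizes the estimate.

To analyse the solution, use coordinates in which $\psi=N(0,I)$ and $\tilde g=N(u,I+\Delta)$. The projection of $\tilde g/\psi$ in $L_2(\psi)$ onto polynomials of degree at most two is
$$q^*(y)=1+u\cdot y+\tfrac12\langle\Delta+uu^T,\ yy^T-I\rangle .$$
Its squared norm is $1+\|u\|^2+\frac12\|\Delta+uu^T\|_F^2$, which agrees with (1) up to $O(D^4)$. So $q^*$ is feasible, and by Pythagoras
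$$\|\tilde g-q^*\psi\|_1\le\|\tilde g/\psi-q^*\|_{L_2(\psi)}=O(D^2).$$
It follows that $\|(q-q^*)\psi\|_1=O(\alpha+D^2)$. By Fact C the same bound holds for $\|q-q^*\|_{L_2(\psi)}$.

The measure $q^*\psi$ has the same first and second moments as $\tilde g$. Those of $q\psi$ therefore differ from them by $O(\alpha+D^2)$, in Euclidean and Frobenius norm respectively. The Gaussian $\psi'$ with the moments of $q\psi$ satisfies
$$D(\psi',\tilde g)\le C(\alpha+D^2)$$
for an absolute $C$. Take $D_0\le1/(2C)$ and $\alpha_0\le D_0/(2C)$. Then the step can be repeated, and $O(\log(2/\tau))$ repetitions bring $D$ down to $O(\alpha)$.

Finally, in the coordinates of Step 1, subtract $I$ from the covariance. Since $\Sigma\succeq\frac12I$, the resulting $\widehat g$ has $D(g,\widehat g)=O(\alpha)$, and Fact A finishes the proof. ▮

**Corollary (Fitting a core)** Suppose $C_1\theta\le\frac12$. At polynomial cost we can find $\widehat h$ such that, for any fixed admissible $h$ of mass at most one,
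$$\|\widehat h-h\|_1\le3C_1(\|\nu-h^\circ\|_1+\zeta).$$

*Proof.* Start with $h_0=0$, and obtain $h_{t+1}$ by applying Lemma 5 to $\nu+h_t^\bullet$. By Lemma 2,
$$\|h_{t+1}-h\|_1\le C_1(\|\nu-h^\circ\|_1+\zeta)+\tfrac12\|h_t-h\|_1 .$$
Stop after $\lceil\log_2(1/\zeta)\rceil$ rounds. The same inequality with $h=0$ shows that all masses stay $O(\Gamma+1)$. ▮

### 3.5 Estimating the projected mixture

Throughout this section, $A\ge\max(20,3K)$ and $f$ is $3A^8$-separated, with $I\preceq\Sigma_j\preceq\Lambda I$. We are given a tolerance $\eta\in(0,1)$ and a finite set $S$ of *anchors*, which includes a point within $2r_j$ of each $\mu_j$.

Suppose we have access to
$$\nu=\sum_jf_j^\circ+\xi,$$
where $\xi$ is an arbitrary signed error. Our aim is to place windows around most of the cores, by weight.

A *candidate* $b$ consists of an anchor $z_b$ and a power of two $\rho_b\in[1,4A\sqrt{d\Lambda}]$. Its *inner ball* is $B_b=B(z_b;\rho_b)$ and its *window* is $W_b=B(z_b;A^2\rho_b)$. Let $P$ be the number of candidates, and put $\zeta=\eta/P^2$.

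**Definitions** A candidate $b'$ is a *satellite* of $b$ if their windows meet and $\rho_{b'}<\rho_b/A^4$. A *packing* assigns numbers $x_{b'}\ge0$ to the candidates so that, for every $b$,
$$\sum\{x_{b'}:\ \rho_{b'}\ge\rho_b,\ W_{b'}\cap W_b\ne\emptyset\}\le1 .$$

By considering the smallest window through a point, we see that every packing satisfies $\sum_bx_b1_{W_b}\le1$ everywhere.

The windows are chosen as follows.

1. For each $b$, find a rational estimate $m_b$ of $\nu(B_b)$, accurate to within $\zeta$.
2. By linear programming, compute the maximum $L_b$ of $\sum_{b'}x_{b'}m_{b'}$ over packings supported on the satellites of $b$. Keep $b$ if $L_b\le m_b/2$.
3. Go through the kept candidates in decreasing order of $m_b$. Select each one whose window is disjoint from those already selected.

The second step rejects crowds. Say that Gaussian $j$ is *captured* if some selected window contains $B(\mu_j;Ar_j)$ and meets no other ball $B(\mu_i;Ar_i)$.

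**Lemma 6 (Windows)** The Gaussians that are not captured have total weight at most $300E$, where $E=\|\xi\|_1+\eta$.

*Proof.* The balls $T_j=B(\mu_j;A^8r_j)$ are disjoint, and $\nu=f_j^\circ+\xi$ on $T_j$. For each $j$, fix a candidate $b_j$ whose anchor is within $2r_j$ of $\mu_j$ and for which $2Ar_j\le\rho_{b_j}<4Ar_j$. Its inner ball contains $B(\mu_j;Ar_j)$. Since $2+4A^3+8A^7\le A^8$,
$$W_b\cap W_{b_j}\ne\emptyset\ \text{ and }\ \rho_b\le A^4\rho_{b_j}\quad\Longrightarrow\quad W_b\subseteq T_j.\tag{2}$$
In particular $W_{b_j}\subseteq T_j$, so the $b_j$ are distinct. Also by (2), no packing constraint involves two of them. Hence the indicator of any subset of $\{b_1,\dots,b_k\}$ is a packing.

Put $e_j=|\xi|(T_j)+P\zeta$, so that $\sum_je_j\le E$. Call $j$ *clean* if $e_j\le w_j/100$. The Gaussians that are not clean have total weight at most $100E$.

Let $j$ be clean. Then $m_{b_j}\ge0.99w_j-e_j\ge0.98w_j$. Any satellite $b$ of $b_j$ has $W_b\subseteq T_j$ and $\rho_b\le r_j/K$. Lemma 3 gives $g_j(B_b)\le\frac1{10}g_j(W_b)$. Summing against a packing,
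$$L_{b_j}\le\tfrac1{10}w_j+e_j<\tfrac12m_{b_j}.$$
So $b_j$ is kept. Consequently some selected $b$, possibly $b_j$ itself, has $m_b\ge0.98w_j$ and $W_b\cap W_{b_j}\neq\emptyset$.

Suppose $b_j$ is not a satellite of this $b$. Then $W_b\subseteq T_j$ by (2). Hence $m_b\le w_jg_j(B_b)+e_j$, and $g_j(B_b)\ge0.97$. This forces $B_b$ to meet $B(\mu_j;Ar_j)$, and by Lemma 3 it forces $\rho_b>r_j/K$. As $A\ge3K$, we get $A^2\rho_b\ge\rho_b+2Ar_j$. So $W_b$ contains $B(\mu_j;Ar_j)$, and $j$ is captured.

Every clean Gaussian that is not captured therefore belongs, for some selected $b$, to
$$J_b=\{j\text{ clean}:\ b_j\text{ is a satellite of }b\}.$$
Fix a selected $b$ with $J_b\neq\emptyset$, and let $w(J_b)$ be the total weight of this set. Since $b$ was kept,
$$0.98\,w(J_b)\le L_b\le m_b/2.\tag{3}$$

If $B(\mu_i;Ar_i)$ meets $B_b$, then $b_i$ must be a satellite of $b$. Otherwise $i\notin J_b$, and (2) would put $W_b$ inside $T_i$, although $W_b$ meets $T_j$ for each $j\in J_b$. So every core that contributes to $\nu(B_b)$ either belongs to $J_b$ or is not clean. Thus $m_b\le w(J_b)+u_b$, where
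$$u_b=\sum_{i\text{ not clean}}f_i^\circ(B_b)+|\xi|(B_b)+\zeta .$$
With (3), this gives $0.96\,w(J_b)\le u_b$. The selected inner balls are disjoint, so $\sum_bu_b\le101E$. The weight not captured is at most $100E+101E/0.96\le300E$. ▮

**Definition** The *error* of a list of weighted Gaussians is the least value of $\sum\|\widehat h-f_j\|_1$ over all pairings of the list with $f_1,\dots,f_k$. Both sides may be padded with zeros, so an unmatched term is charged its mass.

**Lemma 7** For a suitable absolute constant $A$, the following holds. Given $S$ and a $\Gamma$-accessible $\pi$ with $\|\pi-f\|_1\le\eta$, we can find a list of error $O(\eta)$, with probability $1-\delta$, at a cost polynomial in $2^d$, $\Gamma$, $|S|$, $1/\eta$, $1/\delta$ and $\log2\Lambda$.

*Proof.* Given a list $\mathcal L$ of error $e$, form $\nu=\pi-\sum_{\widehat h\in\mathcal L}\widehat h^\bullet$. Then $\nu=\sum_jf_j^\circ+\xi$ with
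$$\xi=(\pi-f)+\sum_jf_j^\bullet-\sum_{\widehat h\in\mathcal L}\widehat h^\bullet .$$
By Lemma 2, $E=\|\xi\|_1+\eta\le2\eta+\theta e$. Select windows, and apply the Corollary to the restriction of $\nu$ to each of them. The results form the new list.

If $W_b$ captures $j$, the restriction is $f_j^\circ+\xi|_{W_b}$. We pair the result with $f_j$, at a charge of at most $3C_1(|\xi|(W_b)+\zeta)$.

Any other selected window misses all the captured cores. Taking $h=0$ in the Corollary, its result has mass at most
$$3C_1\Big(|\xi|(W_b)+\sum_{j\text{ not captured}}f_j^\circ(W_b)+\zeta\Big).$$

Finally, each Gaussian not captured is charged its weight. The windows are disjoint, so by Lemma 6 the new error is at most $C_2E$, where $C_2=903C_1+300$.

Neither $C_2$ nor $K$ depends on $A$. Fix $A\ge\max(20,3K)$ so large that $C_2\theta\le\frac12$. This also meets the hypothesis of the Corollary. One round then takes the error from $e$ to at most $2C_2\eta+e/2$. The empty list has error one, so $\lceil\log_2(1/\eta)\rceil$ rounds suffice. All the lists have mass $O(1)$, so each $\nu$ is $(\Gamma+O(1))$-accessible. ▮

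**Remark** Suppose $\eta$ is a small enough multiple of $w\epsilon_1$, where $\epsilon_1\le1$. Discarding entries of mass below $w/2$ then leaves exactly the $k$ matched ones. Their normalizations satisfy $\|\widehat g_j-g_j\|_1=O(\eta/w)$. By Fact A, $\|\widehat\mu_j-\mu_j\|\le\epsilon_1r_j/2$.

### 3.6 Returning to high dimension

We revert to the original meanings of $\mu_j$ and $r_j$. Let $\epsilon_1=\min\{c/100,\ \epsilon/(2\sqrt\ell)\}$.

**Lemma 8** Suppose $f$ is $c$-separated and the conclusions of Lemma 1 hold. For each $v$ in an orthonormal basis of $V$, suppose we have an unordered list of $k$ points, one within $\epsilon_1r_j$ of each $(G\mu_j,v\cdot\mu_j)$. Then we can find every $\mu_j$ to within $\epsilon r_j$.

*Proof.* In the first $d-1$ coordinates, two estimates of the $j$th center differ by at most $2\epsilon_1r_j$. Estimates of different centers $i,j$ differ by at least $(c/2-2\epsilon_1)\max(r_i,r_j)$. So matching each list to the first by nearest neighbours labels all the lists consistently.

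Let $y_{j,v}$ be the last coordinate of the $j$th estimate for $v$, and put $\widehat\mu_j=\sum_vy_{j,v}v$. By Lemma 1(b),
$$\|\widehat\mu_j-\mu_j\|\le\sqrt\ell\,\epsilon_1r_j+\epsilon r_j/2\le\epsilon r_j.\qquad▮$$

*Proof of Theorem 1.* Put $c_0=12A^8$, so that each reduced mixture is $3A^8$-separated. A draw from it falls within two radii of a given center with probability at least $3w/4$. Hence $O(w^{-1}\log Q)$ draws can serve as anchors.

For each of the at most $\ell$ basis vectors, apply Lemma 7 and the Remark, with $\pi$ the reduced mixture itself and $\Gamma=1$. Allow each run, including its anchors, failure probability $\delta/(2\ell)$. The reduced radii are at most $2r_j$, so Lemma 8 applies.

We have $2^d=Q^{O(1)}$ and $\log2\Lambda=O(\log\kappa Q)$. The dimension $n$ enters only in processing the pilot sample, projecting points and forming the output. Each of these is linear in $n$. ▮

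## 4 Gaussians with a common covariance

### 4.1 Estimating the covariance

Let $f$ now be a reduced mixture in $\mathbb R^d$ with common covariance $\Sigma$, where $I\preceq\Sigma\preceq\Lambda I$. Overlap obscures $\Sigma$ in the bulk of the data. Far out in any direction, however, the mass decays at a rate set by $\Sigma$.

**Lemma 9** For $\gamma\le\frac1{10}$, we can find $\Sigma_0$ with $(1-\gamma)\Sigma\preceq\Sigma_0\preceq\Sigma$, at a cost polynomial in $2^d$, $w^{-1/\gamma}$, $\log2\Lambda$ and $1/\delta'$.

*Proof.* Put $\beta=\gamma/15$, $L=\ln(2/w)$ and $t=3\sqrt{L/\beta}$. Fix a direction $v$. Let $\sigma^2=v^T\Sigma v$ and $a=\max_jv\cdot\mu_j$, and let $\bar\Phi$ be the standard normal upper tail. For every $u$,
$$w\,\bar\Phi(u)\le\mathbf P(v\cdot x>a+\sigma u)\le\bar\Phi(u).$$

For $s\in\{t,2t\}$, an empirical quantile of $w^{-O(1/\beta)}\log(1/\delta')$ points gives a number $q_s$ whose true tail probability is within a factor two of $\bar\Phi(s)$. Writing $q_s=a+\sigma u_s$, we get $|\ln\bar\Phi(u_s)-\ln\bar\Phi(s)|\le L$.

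The function $-\ln\bar\Phi$ is increasing, with slope at least $s/2$ on $[s/2,\infty)$. Since $2L/s<s/2$, it follows that $|u_s-s|\le2L/s$. Therefore
$$\left|\frac{q_{2t}-q_t}{t}-\sigma\right|\le\frac{3L}{t^2}\,\sigma=\frac\beta3\,\sigma .$$
Squaring gives $\sigma^2$ to within a factor $1\pm\beta$. Apply Lemma 4 and take $\Sigma_0=U/(1+\gamma)$. ▮

### 4.2 Sharpening the mixture

Adding noise lets us increase the covariance. To decrease it, we extrapolate from several noise levels.

**Lemma 10** Let $\gamma\le\frac1{10}$, $\eta\in(0,1)$ and $s_*=\gamma/(2-\gamma)$. There are explicit numbers $s_0,\dots,s_m\ge1$ and real $a_0,\dots,a_m$ such that
$$\Big\|\sum_la_lN(0,s_lI_d)-N(0,s_*I_d)\Big\|_1\le\eta,\qquad\sum_l|a_l|\le(8e/\gamma)^m,$$
where $m=O\big(\gamma^{-1}(d\log\frac1\gamma+\log\frac1\eta)\big)$.

*Proof.* The map $s(z)=(1-z)/(1+z)$ takes the unit disc to the right half-plane. For each $x$, the function
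$$\varphi_z(x)=(2\pi s(z))^{-d/2}\exp\big(-\|x\|^2/2s(z)\big)$$
is analytic in the disc. On the circle $|z|=1-\gamma/4$,
$$\|\varphi_z\|_1=\left(\frac{|s(z)|}{\operatorname{Re}s(z)}\right)^{d/2}=\left(\frac{|1-z^2|}{1-|z|^2}\right)^{d/2}\le(8/\gamma)^{d/2}.$$

Take nodes $z_l=-\gamma l/(4m)$ for $0\le l\le m$, and the target $z_*=1-\gamma$. Then $s_l=s(z_l)\ge1$ and $s(z_*)=s_*$. Let $a_l=\prod_{i\ne l}\frac{z_*-z_i}{z_l-z_i}$ be the Lagrange coefficients. Hermite's remainder formula on our circle reads
$$\varphi_{z_*}-\sum_la_l\varphi_{z_l}=\frac1{2\pi i}\oint\Big(\prod_l\frac{z_*-z_l}{z-z_l}\Big)\frac{\varphi_z}{z-z_*}\,dz .$$
Each factor of the product has modulus at most $(1-\frac34\gamma)/(1-\frac12\gamma)\le1-\frac14\gamma$, and $|z-z_*|\ge\frac34\gamma$. The $L_1$ norm of the remainder is thus at most $(2/\gamma)(8/\gamma)^{d/2}e^{-\gamma m/4}$, which is below $\eta$ for $m$ as stated.

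Finally, $|z_*-z_i|\le1$ gives
$$\sum_l|a_l|\le\left(\frac{4m}\gamma\right)^m\sum_l\frac1{l!\,(m-l)!}=\frac{(8m/\gamma)^m}{m!}\le(8e/\gamma)^m.\qquad▮$$

### 4.3 Recovering the centers

*Proof of Theorem 2.* Put $\gamma=c^2/(2c_0^2)$. Consider any reduced mixture $f$. It is $(c/4)$-separated, with a common covariance $\Sigma$ of radius $r$. Obtain $\Sigma_0$ from Lemma 9.

Let $f^\sharp$ have the centers and weights of $f$, and covariance $\Sigma^\sharp=\Sigma-\Sigma_0+s_*\Sigma_0$. Then
$$\tfrac\gamma2\Sigma\preceq\Sigma^\sharp\preceq2\gamma\Sigma .$$
So $f^\sharp$ is $(c_0/4)$-separated, that is, $3A^8$-separated. After rescaling, its covariance lies between $I$ and $4\Lambda I$.

The signed measure
$$\pi=\sum_la_l\ f*N\big(0,(s_l-1)\Sigma_0\big)$$
is $\Gamma$-accessible with $\Gamma=\sum_l|a_l|$, because each term is obtained by adding noise to the data. Linear changes of variable preserve $L_1$ distance, and convolution with a probability measure cannot increase it. Lemma 10 therefore gives $\|\pi-f^\sharp\|_1\le\eta$.

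It remains to find anchors for $f^\sharp$. A draw from $g_j$ has all $d$ standardized principal coordinates in $[-\sqrt\gamma,\sqrt\gamma]$ with probability at least $(\sqrt\gamma/3)^d$. It then lies within $\sqrt\gamma\,r$ of the center, which is less than two radii of $f^\sharp$. So $O(w^{-1}(3/\sqrt\gamma)^d\log Q)$ draws from $f$ suffice.

Now apply Lemma 7 to $f^\sharp$, followed by the Remark and Lemma 8, as in Theorem 1. Here $\kappa=1$, $d=O(\log Q)$ and $1/\eta=Q^{O(1)}/c$. Hence
$$\log\Gamma=O\big(c^{-2}\log^2(2/c)\,\log Q\big),$$
and the logarithms of all the other costs obey the same bound. ▮

### 4.4 The exponent is nearly optimal

Regev and Vijayaraghavan showed that the exponent must grow as $c\to0$. Moment matching, as used by them and by Qiao et al., also gives the rate.

**Lemma 11** Let $c\le\frac1{33}$. For infinitely many $k$, learning the centers of $c$-separated mixtures of $k$ Gaussians, with identity covariance, $w=1/(2k)$, $\epsilon=c/3$ and $\delta=\frac13$, requires $k^{\Omega(c^{-2}/\log(1/c))}$ points.

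*Proof.* For any $n$, put $a=1/(33c)$, $R=a\sqrt n$ and $m=\lceil10R^2\rceil$. By volume, $B(0;R)$ contains at least $(33a^2)^n$ points at mutual distance $c\sqrt n$ or more. This exceeds the number of monomials of degree at most $m$, which is $\binom{m+n}n\le(12ea^2)^n$.

Take $J=\binom{m+n}n+1$ of these points $x_i$. There are coefficients $u_i$ with $\sum_iu_ix_i^{\otimes l}=0$ for $0\le l\le m$. Normalize and renumber them so that $u_1=1=\max_i|u_i|$.

The degree-$l$ Hermite part of the ratio $N(x,I)/N(0,I)$ is linear in $x^{\otimes l}$, and has squared norm $\|x\|^{2l}/l!$. Hence
$$\Big\|\sum_iu_iN(x_i,I)\Big\|_1\le J\Big(\sum_{l>m}\frac{R^{2l}}{l!}\Big)^{1/2}\le J\Big(\sum_{l>m}(e/10)^l\Big)^{1/2}\le Je^{-5a^2n}.$$

Let $F=N(x_1,I)+2\sum_{i>1}N(x_i,I)$ and $F'=F-\sum_iu_iN(x_i,I)$. They have equal mass and coefficients at least one, and $F'$ lacks the center $x_1$. Form one mixture from $F$ and a distant translate of $F'$, and another with the roles exchanged.

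After normalization, both have $k=2J-1$ components of weight at least $1/(2k)$, and their $L_1$ distance is at most $e^{-5a^2n}$. No output is correct for both, so $\Omega(e^{5a^2n})$ points are needed. The claim follows from $k\le(68a^2)^n$. ▮

## 5 In future

A constant number of radii is enough to learn a mixture of Gaussians, whatever their number and shapes. We have not optimized $c_0$ or the degrees of the polynomials, and both are large. Three questions remain.

1. Does Theorem 1 hold for every constant $c>0$? Sharpening removes the same covariance from every Gaussian, so our proof does not reach this case.
2. Can the dependence on accuracy be reduced to $\epsilon^{-2}$? Lemma 11 forces the exponent of $k$ to grow as $c$ falls, but says nothing of the kind about $\epsilon$.
3. Can the trace be replaced by a quantity which discounts all but the top $\log k$ eigenvalues? Such a result would unite this method with the clustering algorithms that work best at high effective rank.

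## Literature cited

Achlioptas, D. & McSherry, F. (2005) On spectral learning of mixtures of distributions. *COLT*.

Arbas, J., Ashtiani, H. & Liaw, C. (2023) Polynomial time and private learning of unbounded Gaussian mixture models. *ICML*.

Arora, S. & Kannan, R. (2005) Learning mixtures of separated nonspherical Gaussians. *Annals of Applied Probability*, **15**:69-92.

Berinde, R., Indyk, P. & Ružić, M. (2008) Practical near-optimal sparse recovery in the $\ell_1$ norm. *Allerton Conference*.

Borell, C. (1974) Convex measures on locally convex spaces. *Arkiv för Matematik*, **12**:239-252.

Carbery, A. & Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, **8**:233-248.

Chakraborty, S. & Narayanan, H. (2020) A Fourier analytique approach to Gaussian mixture learning. arXiv:2004.05813.

Chen, S. & Kalavasis, A. (2026) Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.

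Cook, J.R. & Stefanski, L.A. (1994) Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.*, **89**:1314-1328.

Dasgupta, S. (1999) Learning mixtures of Gaussians, Part I: Theory. Report UCB/CSD-99-1047, University of California, Berkeley.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. & Stewart, A. (2019) Robust estimators in high dimensions without the computational intractability. *SIAM J. Computing*, **48**:742-864.

Diakonikolas, I. & Kane, D. (2024) Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Do, N.T. & Dao, Q.H. (2026) Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

Hopkins, S. & Li, J. (2018) Mixture models, robustness, and sum of squares proofs. *STOC*.

Kalai, A., Moitra, A. & Valiant, G. (2010) Efficiently learning mixtures of two Gaussians. *STOC*.

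Kamath, G., Li, J., Singhal, V. & Ullman, J. (2019) Privately learning high-dimensional distributions. *COLT*.

Kothari, P., Steinhardt, J. & Steurer, D. (2018) Robust moment estimation and improved clustering via sum of squares. *STOC*.

Liu, A. & Li, J. (2022) Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Matias, C. (2002) Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, **6**:271-292.

Moitra, A. & Valiant, G. (2010) Settling the polynomial learnability of mixtures of Gaussians. *FOCS*.

Qiao, M., Guruganesh, G., Rawat, A.S., Dubey, A. & Zaheer, M. (2022) A Fourier approach to mixture learning. arXiv:2210.02415.

Regev, O. & Vijayaraghavan, A. (2017) On learning mixtures of well-separated Gaussians. *FOCS*.
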